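\documentclass[letterpaper,10pt,conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\diag}{\operatorname{diag}}

\title{Exact Decay Rates and Separable Lyapunov Functions for Pointwise Contractive Monotone Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study autonomous monotone systems on $\R^n$ with bounded Jacobian that pass a weighted one norm or infinity norm contraction test, with margin $c$, at each state separately. The weights may change arbitrarily from state to state, so the system need not be contractive in any norm. If the weights lie in $[1,\chi]$, we prove global exponential stability with rate $c(n-1+\chi)/(n\chi)$, and we show that neither test guarantees a larger rate. If the order is induced by an arbitrary proper cone $K$ and the spectral abscissa of the Jacobian is at most $-c$, the supremum of the guaranteed rates is $c/\nu(K)$ for a geometric constant $\nu(K)\le n$. This constant is $n$ for the orthant, $2$ for Lorentz cones, and $m$ for $m\times m$ positive semidefinite matrices. Finally, for the orthant order, every globally exponentially stable monotone system with bounded Jacobian has, after a componentwise homeomorphism, sum- and max-separable Lyapunov functions of the state and of the flow that certify any rate below its own.
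\end{abstract}

\section{Introduction}
\emph{Monotone} systems are those whose flow respects a partial order on the state space \cite{Smith,HirschSmith}. They model biological, compartmental and traffic networks, and they serve as comparison systems for large interconnections. In the linear case one vector of weights certifies stability: a Metzler matrix $A$ is Hurwitz if and only if $Aw<0$ for some $w>0$, and if and only if $v^TA<0$ for some $v>0$ \cite{Rantzer}.

\emph{Contraction} theory \cite{LS} carries such certificates over to nonlinear systems. Coogan \cite{Coogan16} observed that if one vector of weights works for the Jacobian $J(x)$ at every state, then the system contracts in a weighted $\ell_1$ or $\ell_\infty$ norm. The distance to equilibrium and the norm of the vector field are then Lyapunov functions, separable along the state and along the flow respectively. Later work lets the weights depend on the state or on time, at the price of an additional term in the test, namely the derivative of the weights along trajectories \cite{Coogan19,MS,KBC}.

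Here we drop that term. We ask only that each matrix $J(x)$ pass the linear test with margin $c$, using its own weights. Throughout, the system is autonomous, evolves on $\R^n$, and has bounded Jacobian. If the weights lie in $[1,\chi]$, we prove that the worst-case rate of global exponential stability is exactly
\begin{align}
\label{eq:rate}
\lambda^*=c\,\frac{n-1+\chi}{n\chi},
\end{align}
both for the row test and for the column test. This recovers the rate $c$ of a common weight when $\chi=1$. It is at least $c/\chi$ however large the network is, and at least $c/n$ however much the weights vary. We also solve the corresponding problem for every proper cone when only the spectral abscissa of $J(x)$ is controlled. The loss is then a constant of the cone, which is bounded by the barrier parameter of interior-point theory. Lastly, for the orthant order, we show that the four separable Lyapunov functions of \cite{Coogan16} do not require contraction. After a componentwise change of coordinates they exist whenever the system is globally exponentially stable, with an arbitrarily small loss of rate.

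Inferring global stability from pointwise stability of the Jacobian is the Markus--Yamabe problem \cite{MY}, which has a negative answer for general systems when $n\ge3$ \cite{Cima}. For the orthant order, global \emph{asymptotic} stability under our hypotheses belongs to the classical theory of surjective M-functions \cite{Rheinboldt,Sandberg,Ohta}, and we claim no novelty for it. Our contribution is the exact rate. State max-separable Lyapunov functions are constructed on compact sets in \cite{Dirr,FBJ}, and \cite{Dirr} gives globally asymptotically stable monotone systems that have no global state separable Lyapunov function. We know of no earlier converse theorem for flow separable functions.

Sections \ref{sec:notation} and \ref{sec:setup} fix the notation and the problem. Section \ref{sec:length} contains the geometric estimates, and Section \ref{sec:main} derives the main theorems from them. Examples, discussion and conclusions follow in Sections \ref{sec:examples}--\ref{sec:conclusions}. The converse theorem is proved in the appendix.

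\section{Notation}
\label{sec:notation}
A cone $K\subset\R^n$ is \emph{proper} if it is closed, convex and pointed and has nonempty interior. Its dual cone is $K^*$. We write $x\le y$ if $y-x\in K$ and $x<y$ if $y-x\in\intr K$. For the orthant $K=\R^n_{\ge0}$ these are componentwise inequalities. A \emph{Metzler} matrix has nonnegative entries off the diagonal. The largest real part of an eigenvalue of $A$ is $\alpha(A)$. The standard basis vectors are $e_j$, and $\one=\sum_je_j$. For nonnegative quantities, $a\asymp b$ means that each is at most a constant multiple of the other.

\section{Problem Setup}
\label{sec:setup}
Let $f:\R^n\to\R^n$ be continuously differentiable, and consider
\begin{align}
\label{eq:sys}
\dot x=f(x).
\end{align}
\emph{We assume throughout that the Jacobian $J(x)$ of $f$ is bounded on $\R^n$.} The flow $\phi(t,x_0)$ is then defined for all $t\in\R$.

\begin{definition}
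The system \eqref{eq:sys} is \emph{monotone} with respect to a proper cone $K$ if $x_0\le y_0$ implies $\phi(t,x_0)\le\phi(t,y_0)$ for $t\ge0$. It has \emph{decay rate} $\lambda>0$ if there are an equilibrium $x^*$ and a constant $C$ with
\begin{align*}
|\phi(t,x_0)-x^*|\le Ce^{-\lambda t}|x_0-x^*|\quad\forall x_0\in\R^n,\ t\ge0.
\end{align*}
\end{definition}

Fix $c>0$ and $\chi\ge1$. For the orthant, the \emph{pointwise row test} and the \emph{pointwise column test} are
\begin{align}
\label{eq:row}
&\forall x\ \ \exists w\in[1,\chi]^n:\quad J(x)w\le-cw,\\
\label{eq:col}
&\forall x\ \ \exists v\in[1,\chi]^n:\quad v^TJ(x)\le-cv^T.
\end{align}
No regularity in $x$ is required of the weights. When $J(x)$ is Metzler, either test implies
\begin{align}
\label{eq:spec}
\alpha(J(x))\le-c\quad\forall x,
\end{align}
and this last condition makes sense for every cone.

Following \cite{Coogan16}, a sum or maximum of terms $V_i(x_i)$ is called \emph{state separable}, and a sum or maximum of terms $W_i(\dot x_i)$ is called \emph{flow separable}.

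\begin{prop}[{\cite[Sec.~3]{HirschSmith}}]
\label{prop:mono}
The system \eqref{eq:sys} is monotone if and only if $e^{tJ(x)}K\subseteq K$ for all $x$ and all $t\ge0$. For the orthant this means that every $J(x)$ is Metzler. For a monotone system the following hold, and they remain true with all vector inequalities reversed.
\begin{enumerate}
\item If $y(\cdot)$ is $C^1$, $\dot y\ge f(y)$ on $[0,T]$, and $x_0\le y(0)$, then $\phi(t,x_0)\le y(t)$ on $[0,T]$.
\item If $f(x_0)\le0$, then $f(\phi(t,x_0))\le0$ for $t\ge0$.
\end{enumerate}
\end{prop}

\begin{prop}
\label{prop:inverse}
If \eqref{eq:sys} is monotone and \eqref{eq:spec} holds, then $f$ is a diffeomorphism of $\R^n$, and $f^{-1}$ is Lipschitz and order reversing.
\end{prop}
\begin{proof}
Since $J$ is bounded and $|\det J|\ge c^n$, the inverse $J^{-1}$ is bounded. Hadamard's global inverse function theorem states that a $C^1$ map of $\R^n$ with this property is a diffeomorphism \cite[Sec.~5.3]{OR}. Finally, $-J^{-1}=\int_0^\infty e^{tJ}dt$ maps $K$ into $K$.
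\end{proof}

In proofs we translate the equilibrium to the origin. All our hypotheses are preserved when $f(x)$ is replaced by $-f(-x)$. To establish a decay rate it therefore suffices to bound trajectories from above in the order.

\section{Lengths of Increasing Paths}
\label{sec:length}
This section involves no dynamics. A \emph{path} is a piecewise $C^1$ curve $\gamma:[a,b]\to\intr K$ with $\gamma'\in K$. It is a \emph{loop with multiplier} $Q>1$ if $\gamma(b)=Q\gamma(a)$. For a compact convex set $\cV\subset K^*\setminus\{0\}$, put
\begin{align*}
|k|_{x,\cV}=\max_{v\in\cV}\frac{v^Tk}{v^Tx},\qquad
\ell_\cV(\gamma)=\int_a^b|\gamma'|_{\gamma,\cV}\,d\tau .
\end{align*}
If $\cV\subset\intr K^*$, the same formula applies to curves in $K\setminus\{0\}$. If $\cV$ generates $K^*$, we omit it from the notation. Then $|k|_x=\min\{a\ge0:k\le ax\}$ for $k\in K$, and $\ell$ is length in Thompson's metric \cite{Nussbaum}.

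\begin{definition}
The constant $\nu(K)$ is the supremum of $\ell(\gamma)/\log Q$ over all loops $\gamma$, where $Q$ is the multiplier of $\gamma$.
\end{definition}

Long loops are obtained by zigzagging. Let $x=\sum_jk_j\in\intr K$ with $k_j\in K$. The polygonal path $\gamma_\epsilon$ that starts at $x$ and takes the steps $\epsilon k_1,\epsilon k_2,\ldots$ is a loop with multiplier $1+\epsilon$, and
\begin{align}
\label{eq:zigzag}
\lim_{\epsilon\to0}\frac{\ell_\cV(\gamma_\epsilon)}{\log(1+\epsilon)}=\sum_j|k_j|_{x,\cV}.
\end{align}

\begin{prop}
\label{prop:nu}
Every proper cone $K\subset\R^n$ satisfies $1\le\nu(K)\le n$. Moreover $\nu(K)=n$ for the orthant, $\nu(K)=2$ for the Lorentz cone $\{(x_1,\bar x):x_1\ge|\bar x|_2\}$ with $n\ge2$, and $\nu(K)=m$ for the cone of real symmetric positive semidefinite $m\times m$ matrices.
\end{prop}
\begin{proof}
Suppose that $B$ is $C^1$ on $\intr K$ and that
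\begin{align}
\label{eq:barrier}
B(Qx)=B(x)+\vartheta\log Q,\qquad DB(x)k\ge|k|_x
\end{align}
for all $Q>0$ and $k\in K$. Integration along a loop gives $\nu(K)\le\vartheta$.

For a general cone take $B(x)=-\log\int_{K^*}e^{-v^Tx}dv$ (see \cite{Guler}), for which $\vartheta=n$. The gradient $\nabla B(x)$ is the mean of the probability density on $K^*$ proportional to $e^{-v^Tx}$. Let $u\in K^*$ with $u^Tx=1$. A line parallel to $u$ that meets $K^*$ does so in a half-line $\{v_0+tu:t\ge0\}$ with $v_0\in K^*$. Conditionally on the line, $t$ is exponentially distributed with mean one. Hence $\nabla B(x)-u\in K^*$, which gives \eqref{eq:barrier}.

For the semidefinite cone take $B=\log\det$, and for the Lorentz cone take $B=\log(x_1^2-|\bar x|_2^2)$. Congruences, respectively scaled Lorentz transformations, act transitively on the interior and change $B$ by constants. So it suffices to check \eqref{eq:barrier} at $x=I$, respectively $x=(1,0)$. There it reads $\operatorname{tr}k\ge\lambda_{\max}(k)$, respectively $2k_1\ge k_1+|\bar k|_2$.

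The lower bounds follow from \eqref{eq:zigzag}. Use the one-term decomposition in general, and $\one=\sum e_j$, $(1,0)=\frac12(1,u)+\frac12(1,-u)$ with $|u|_2=1$, and $I=\sum e_je_j^T$ in the three special cases.
\end{proof}

Restricting the weights to $[1,\chi]^n$ replaces $n$ by
\begin{align*}
\nu_\chi:=\frac{n\chi}{n-1+\chi}.
\end{align*}

\begin{prop}
\label{prop:chi}
Let $K$ be the orthant. There is a constant $A=A(n,\chi)$ with the following properties.
\begin{enumerate}
\item If $\cV=[1,\chi]^n$ and $\gamma:[a,b]\to K\setminus\{0\}$ is $C^1$ and nondecreasing, then
\begin{align*}
\ell_\cV(\gamma)\le\nu_\chi\log\frac{|\gamma(b)|_1}{|\gamma(a)|_1}+A.
\end{align*}
\item If $\rho:[0,\infty)\to K$ is $C^1$, $\rho(0)=0$ and $\rho'\in[1,\chi]^n$, then $\ell(\rho|_{[a,b]})\le\nu_\chi\log(b/a)+A$ for $0<a<b$.
\end{enumerate}
\end{prop}
\begin{proof}
The case $\chi=1$ is immediate, so let $\chi>1$ and $\beta=\chi/(\chi-1)$. Consider a nondecreasing Lipschitz curve $m:[a,b]\to K\setminus\{0\}$, and set
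\begin{align*}
S=|m|_1,\qquad y_j=S+(\chi-1)m_j\in[S,\chi S].
\end{align*}
Since $\sum_jy_j=(n-1+\chi)S$, the inequality between arithmetic and harmonic means gives
\begin{align*}
\sum_j\frac{\chi m_j'}{y_j}&=\beta\sum_j\frac{y_j'-S'}{y_j}\\
&\le\beta\sum_j\frac{y_j'}{y_j}-\frac{\beta n^2}{n-1+\chi}\,\frac{S'}{S}.
\end{align*}
We have $\beta n-\beta n^2/(n-1+\chi)=\nu_\chi$, so integration yields
\begin{align}
\label{eq:core}
\int_a^b\sum_j\frac{\chi m_j'}{y_j}\le\nu_\chi\log\frac{S(b)}{S(a)}+\beta n\log\chi .
\end{align}

For 1), take $m=\gamma$. Every $v\in[1,\chi]^n$ satisfies
\begin{align*}
\frac{v_j}{v^T\gamma}\le\frac{v_j}{v_j\gamma_j+S-\gamma_j}\le\frac{\chi}{y_j},
\end{align*}
so $\ell_\cV(\gamma)$ is at most the left side of \eqref{eq:core}.

For 2), partition $(0,\infty)$ into Borel sets $E_j$ such that the index $j$ maximizes $\rho_j'/\rho_j$ on $E_j$. Let $m_j(r)$ be the measure of $E_j\cap(0,r]$. Then $S(r)=r$, and almost everywhere $y_j'=\chi$ on $E_j$ and $y_j'=1$ off $E_j$. Define $\hat y_j$ by $\hat y_j(0)=0$, $\hat y_j'=\rho_j'$ on $E_j$, and $\hat y_j'=1$ off $E_j$. Thus $r\le\hat y_j\le\min\{\rho_j,y_j\}$. With all integrals restricted to $[a,b]$,
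\begin{align*}
\int_{E_j}\frac{\rho_j'}{\rho_j}&\le\int_{E_j}\frac{\hat y_j'}{\hat y_j}
=\log\frac{\hat y_j(b)}{\hat y_j(a)}-\int_{E_j^c}\frac1{\hat y_j}\\
&\le\log\frac{\chi\,y_j(b)}{y_j(a)}-\int_{E_j^c}\frac1{y_j}
=\log\chi+\int_a^b\frac{\chi m_j'}{y_j}.
\end{align*}
Sum over $j$ and apply \eqref{eq:core}.
\end{proof}

\section{Pointwise Contractive Monotone Systems}
\label{sec:main}
Three propositions connect length with time. The first integrates the row weights into a curve along which trajectories are pushed down. Such curves play the role of the decay paths of small-gain theory \cite{DRW}.

\begin{prop}
\label{prop:path}
Let \eqref{eq:sys} be monotone with $f(0)=0$. Let $\cW\subset\intr K$ be compact and convex, and let $w:\R^n\to\cW$ be continuous with $J(x)w(x)\le-cw(x)$. Let $\rho$ be a solution of $\rho'=w(\rho)$, $\rho(0)=0$, on $[0,\infty)$. Suppose that, for some $\nu>0$ and $A$,
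\begin{align}
\label{eq:lenbound}
\ell(\rho|_{[a,b]})\le\nu\log(b/a)+A\quad\forall\,0<a<b.
\end{align}
If $r_0>0$ and $x_0\le\rho(r_0)$, then $\phi(t,x_0)\le\rho(e^{(A-ct)/\nu}r_0)$ for all $t\ge0$.
\end{prop}
\begin{proof}
The derivative of $f(\rho)+c\rho$ is $Jw+cw\le0$, so $f(\rho)\le-c\rho$. Since $\rho(r)\in r\cW$, the function $q(r)=|\rho'(r)|_{\rho(r)}$ is continuous and $q(r)\asymp1/r$. Hence $\dot r=-c/q(r)$, $r(0)=r_0$, has a positive solution for all $t\ge0$. The curve $y(t)=\rho(r(t))$ satisfies
\begin{align*}
\dot y=-c\rho'/q\ge-c\rho\ge f(y),
\end{align*}
so $\phi(t,x_0)\le y(t)$. Finally, $ct=\int_{r(t)}^{r_0}q\le\nu\log(r_0/r(t))+A$.
\end{proof}

Column weights cannot be integrated in this way. Instead we show that they pass from the Jacobian to the vector field itself, although they vary along the segment joining the state to the equilibrium.

\begin{prop}
\label{prop:column}
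Let \eqref{eq:sys} be monotone for the orthant, with $f(0)=0$, and let \eqref{eq:col} hold. For every $x\ge0$ there is $v\in[1,\chi]^n$ with $v^Tf(x)\le-cv^Tx$.
\end{prop}
\begin{proof}
By continuity and compactness we may assume $x>0$. Let $u=f(x)+cx$, with positive and negative parts $u^+$ and $u^-$. If the claim fails, the choice $v_i=1$ for $u_i>0$ and $v_i=\chi$ otherwise shows that $P:=|u^+|_1>\chi|u^-|_1$. Choose $\theta\in(0,1)$ and $\delta>0$ such that $d=u^-+\delta\one$ satisfies $\chi|d|_1\le\theta P$. Put $a_j=u_j^+/x_j$ and
\begin{align*}
B=-\theta\diag(a)+P^{-1}da^T .
\end{align*}
This matrix is Metzler, and $v^TB\le0$ for \emph{every} $v\in[1,\chi]^n$. Also $u+Bx=(1-\theta)u^++\delta\one>0$.

For small $\kappa>0$, the map $g(y)=f(y)+(c-\kappa)y+By$ therefore has $g(x)>0=g(0)$. Its Jacobian is bounded and Metzler and satisfies \eqref{eq:col} with margin $\kappa$. Proposition \ref{prop:inverse} gives $x\le0$, a contradiction.
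\end{proof}

The third proposition goes in the opposite direction: every long loop produces a slow system.

\begin{prop}
\label{prop:slow}
Let $W\subseteq K$ be a closed convex cone and $\cV\subset K^*\setminus\{0\}$ a compact convex set. Let $\gamma_0$ be a loop with $\gamma_0'\in W$ and multiplier $Q$, and let $\lambda>c\log Q/\ell_\cV(\gamma_0)$. Then there is a $C^\infty$ monotone system with bounded Jacobian that does not have decay rate $\lambda$, although at every $x$
\begin{align*}
\alpha(J(x))=-c,\quad J(x)w=-cw,\quad v^TJ(x)=-cv^T
\end{align*}
for some $w\in W\cap\intr K$ and $v\in\cV$.
\end{prop}
\begin{proof}
\emph{Smoothing the loop.} Parametrize $\gamma_0$ by $[0,1]$ and extend it to $\R$ by $\gamma_0(\tau+1)=Q\gamma_0(\tau)$. Then $\gamma_0(\tau)=\int_{-\infty}^\tau\gamma_0'\in W$. Convolve $\gamma_0$ with a nonnegative mollifier of width $\delta$ and multiply the result by $e^{\delta\tau}$. The new curve is smooth, it and its derivative lie in $W\cap\intr K$, and its multiplier is $Qe^\delta$. Its speed $q=|\gamma'|_{\gamma,\cV}$ is continuous, positive and periodic, and $\int_0^1q\to\ell_\cV(\gamma_0)$ as $\delta\to0$.

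Choose a smooth positive periodic function $\tilde q<q$ close to $q$, and use $c^{-1}\int\tilde q$ as the new parameter. We obtain a smooth curve $\gamma$ and constants $T>0$, $\lambda'\in(0,\lambda)$, $c'>c$ with
\begin{align}
\label{eq:gamma}
\gamma(\tau+T)=e^{\lambda'T}\gamma(\tau),\qquad|\gamma'|_{\gamma,\cV}\ge c'.
\end{align}

\emph{The system.} Let $\eta$ be smooth and nondecreasing, with $\eta=0$ on $[0,\infty)$ and $\eta(-\infty)=-\infty$. Put $\Gamma(\tau)=\gamma(\tau)+\eta(\tau)\gamma(0)$. Then $\Gamma'\in W$, and the directions of $\Gamma'$ stay in a compact subset of $\intr K$. Let $N$ be the convolution of $H(y)=\max_{v\in\cV}v^Ty$ with a nonnegative even mollifier. Then $N$ is smooth, $\nabla N\in\cV$, and $N-H$ is bounded. By Jensen's inequality $N\ge H$.

For each $x$, the function $\tau\mapsto N(x-\Gamma(\tau))$ has negative derivative and maps $\R$ onto $\R$. Its zero $s(x)$ is thus a smooth function of $x$. For $M>0$ define
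\begin{align}
\label{eq:slow}
f(x)=-cx+M\big(\Gamma(s(x))-x\big).
\end{align}
With $w=\Gamma'(s(x))$ and $v=\nabla N(x-\Gamma(s(x)))$, implicit differentiation gives
\begin{align*}
J(x)=-(c+M)I+M\frac{wv^T}{v^Tw}.
\end{align*}
The projection $wv^T/v^Tw$ is bounded in $x$ and maps $K$ into $K$. So the system is monotone and its Jacobian has the asserted properties.

\emph{A slow trajectory.} Let $d=(\gamma'-c'\gamma)/M$ and $z=\gamma+d$. By \eqref{eq:gamma}, $N(d)\ge H(d)\ge0$. Hence $s(z(\tau))\ge\tau$ for $\tau\ge0$, and for such $\tau$
\begin{align*}
f(z)\ge-cz-Md=-z'+(c'-c)\gamma+d'-cd.
\end{align*}
By the periodicity in \eqref{eq:gamma}, we can fix $M$ so large that $(c'-c)\gamma+d'-cd\ge0$ and $z\ge\gamma/2$ for all $\tau$. Then $-z'\le f(z)$ on $[0,\infty)$. Proposition \ref{prop:mono}, applied to $t\mapsto z(2kT-t)$, gives
\begin{align*}
\phi\big(kT,e^{2\lambda'kT}z(0)\big)\ge z(kT)\ge\tfrac12e^{\lambda'kT}\gamma(0)
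\end{align*}
for $k=1,2,\ldots$. Decay rate $\lambda>\lambda'$ would make the left side $o(e^{\lambda'kT})$, which is impossible.
\end{proof}

We can now determine the worst-case rates.

\begin{thm}
\label{thm:orthant}
Let $K$ be the orthant and let $\lambda^*=c/\nu_\chi$, as in \eqref{eq:rate}.
\begin{enumerate}
\item Every monotone system with bounded Jacobian that satisfies \eqref{eq:row} or \eqref{eq:col} has decay rate $\lambda^*$. Under \eqref{eq:row}, the constant $C$ for the $\ell_\infty$ norm depends only on $n$ and $\chi$.
\item For every $\lambda>\lambda^*$ and each of \eqref{eq:row} and \eqref{eq:col}, some $C^\infty$ monotone system with bounded Jacobian satisfies that test and does not have decay rate $\lambda$.
\end{enumerate}
\end{thm}
\begin{proof}
For 1), Proposition \ref{prop:inverse} provides a unique equilibrium, which we take to be $0$.

Assume \eqref{eq:row} and let $0<c'<c$. A weight that satisfies \eqref{eq:row} at one state satisfies $Jw\le-c'w$ nearby, and this inequality is convex in $w$. A partition of unity thus gives a continuous $w:\R^n\to[1,\chi]^n$ with $Jw\le-c'w$ everywhere. Its integral curve obeys $r\one\le\rho(r)\le\chi r\one$. By Proposition \ref{prop:chi}.2) and Proposition \ref{prop:path},
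\begin{align*}
\phi(t,x_0)\le\chi e^{(A-c't)/\nu_\chi}|x_0|_\infty\one .
\end{align*}
Since $A$ does not depend on $c'$, we may let $c'\to c$.

Assume \eqref{eq:col}. For $x_0\ne0$ let $y_0=f^{-1}(-|f(x_0)|_\infty\one)$. By Proposition \ref{prop:inverse}, $y_0\ge x_0$, $y_0\ge0$, and $0<|y_0|_1\le C|x_0|_1$. The trajectory $y(t)=\phi(t,y_0)$ dominates $\phi(t,x_0)$, stays in $K\setminus\{0\}$, and is nonincreasing. Proposition \ref{prop:column} shows that $|-\dot y|_{y,\cV}\ge c$ for $\cV=[1,\chi]^n$. Applying Proposition \ref{prop:chi}.1) to the reversed trajectory gives
\begin{align*}
ct\le\nu_\chi\log\big(|y_0|_1/|y(t)|_1\big)+A,
\end{align*}
which is the required bound.

For 2), combine \eqref{eq:zigzag} with Proposition \ref{prop:slow}. For the row test, let $W$ be the cone generated by $[1,\chi]^n$, let $\cV$ be the unit simplex, and take $k_j=\one+(\chi-1)e_j$. For the column test, let $W=K$ and $\cV=[1,\chi]^n$, and take $k_j=e_j$. In both cases each of the $n$ terms in \eqref{eq:zigzag} equals $\chi/(n-1+\chi)$.
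\end{proof}

\begin{thm}
\label{thm:cone}
Let $K$ be any proper cone. Every monotone system with bounded Jacobian that satisfies \eqref{eq:spec} has every decay rate $\lambda<c/\nu(K)$. For every $\lambda>c/\nu(K)$, some $C^\infty$ system in this class does not have decay rate $\lambda$.
\end{thm}
\begin{proof}
Again take the equilibrium to be $0$. Fix $e\in\intr K$ and $0<c'<c$, and put
\begin{align*}
w(x)=-(J(x)+c'I)^{-1}e=\int_0^\infty\exp\big(t(J(x)+c'I)\big)e\,dt.
\end{align*}
Then $Jw=-c'w-e\le-c'w$. The closure of $\{J(x):x\in\R^n\}$ is compact. Its elements generate semigroups preserving $K$ and have spectral abscissa at most $-c$. On this set the formula for $w$ is continuous with values in $\intr K$. Thus $w$ takes values in a compact convex set $\cW\subset\intr K$.

Choose $D>1$ with $w_1\le Dw_2$ for all $w_1,w_2\in\cW$. An integral curve $\rho$ of $w$ from $0$ satisfies $\rho(b)\le(Db/a)\rho(a)$ for $0<a<b$. Appending a segment therefore turns $\rho|_{[a,b]}$ into a loop with multiplier $Db/a$. This proves \eqref{eq:lenbound} with $\nu=\nu(K)$ and $A=\nu(K)\log D$. As $\rho(r)\in r\cW$, Proposition \ref{prop:path} yields decay rate $c'/\nu(K)$.

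The second assertion is Proposition \ref{prop:slow} with $W=K$ and $\cV=\{v\in K^*:v^Te=1\}$.
\end{proof}

These systems need not be contractive, so \cite{Coogan16} supplies no Lyapunov functions for them. The next theorem shows that all four kinds exist anyway.

\begin{thm}
\label{thm:converse}
Let \eqref{eq:sys} be monotone for the orthant, with bounded Jacobian and decay rate $\lambda_0$, and let $0<\lambda<\lambda_0$. For all sufficiently large $p$ there are increasing $C^2$ bijections $h_i:\R\to\R$ with $h_i(x_i^*)=0$ such that, for $z_i=h_i(x_i)$ and $\dot z_i=h_i'(x_i)f_i(x)$, each of the four functions
\begin{align}
\label{eq:four}
\sum_i|z_i|,\quad\max_i|z_i|,\quad\sum_i|\dot z_i|,\quad\max_i|\dot z_i|,
\end{align}
denoted $U(x)$, satisfies $U(x)\asymp|x-x^*|^p$ and
\begin{align*}
U(\phi(t,x))\le e^{-p\lambda t}U(x)\quad\forall x\in\R^n,\ t\ge0.
\end{align*}
\end{thm}

Any one such function implies decay rate $\lambda$. Each of the four classes therefore certifies the supremum of the decay rates of the system.

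\begin{corollary}
For a monotone system on the orthant order with bounded Jacobian, the Lyapunov functions \eqref{eq:four} exist for every $\lambda<\lambda^*$ under \eqref{eq:row} or \eqref{eq:col}, and for every $\lambda<c/n$ under \eqref{eq:spec}.
\end{corollary}

The maps $h_i$ that we construct have $h_i'(x_i^*)=0$, so the change of coordinates is a homeomorphism but not a diffeomorphism.

\section{Examples}
\label{sec:examples}
The first two examples are variants of the multiagent and flow models in \cite{Coogan16}. All functions in them are $C^1$ with bounded derivatives.

\begin{example}[Agents with nonlinear sensors]
\label{ex:agents}
Consider
\begin{align*}
\dot x_i=-cx_i+\sum_{j\ne i}a_{ij}\big(k_j(x_j)-k_i(x_i)\big),
\end{align*}
where the couplings $a_{ij}$ are nondecreasing and the sensor characteristics satisfy $k_i'\in[1/\chi,1]$. The Jacobian is Metzler, and $w_i=1/k_i'(x_i)$ gives $J(x)w=-cw$. By Theorem \ref{thm:orthant} the system has decay rate $\lambda^*\ge c/\chi$, for any graph and any coupling strengths.

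The system may fail to be contractive. Take $n=2$, $\chi>1$ and $k_1(x_1)=x_1$, and let $k_2'$ attain both $1$ and $1/\chi$. Let $a_{12}=a_{21}$ have slope $M$ on $[1,\infty)$ and slope $0$ on $(-\infty,-1]$. The Jacobian then takes the values
\begin{align*}
A_1&=-cI+M\begin{pmatrix}-1&1\\0&0\end{pmatrix},\\
A_2&=-cI+M\begin{pmatrix}0&0\\1&-1/\chi\end{pmatrix}.
\end{align*}
The sum of the two matrices multiplying $M$ has negative determinant, so $\alpha(A_1+A_2)>0$ for large $M$. Matrix measures are subadditive and dominate $\alpha$. Hence there is no norm in which the measure of $J(x)$ is nonpositive everywhere.
\end{example}

\begin{example}[Flow network with nonlinear actuation]
Let $g_{ij}(x_i,x_j)$ be the flow commanded from node $i$ to node $j$, nondecreasing in $x_i$ and nonincreasing in $x_j$. The commanded net inflow at node $i$ is $G_i(x)=\sum_{j\ne i}(g_{ji}-g_{ij})$. Suppose that it acts through a characteristic $\psi_i$ with slope in $[1/\chi,1]$, so that
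\begin{align*}
\dot x_i=-cx_i+\psi_i(G_i(x)).
\end{align*}
The Jacobian of $G$ is Metzler with zero column sums. Thus \eqref{eq:col} holds with the flow-dependent weights $v_i=1/\psi_i'(G_i(x))$, and the system has decay rate $\lambda^*$. This is so even though the exchanges no longer conserve mass.
\end{example}

\begin{example}[The coordinates matter]
The scalar system $\dot x=-x-2\sin x$ satisfies $xf(x)\le-x^2/2$, so Theorem \ref{thm:converse} applies. However, $f$ is not injective on the orbit $(0,\infty)$. No function of $\dot x$ alone is strictly decreasing along this orbit. The change of coordinates in Theorem \ref{thm:converse} therefore cannot be omitted.
\end{example}

\section{Discussion}
\label{sec:discussion}
Theorem \ref{thm:orthant} cannot be derived from the set of matrices $\{J(x)\}$ by treating it as a switched linear system. In Example \ref{ex:agents}, both $A_1$ and $A_2$ pass the row test, yet fast periodic switching between them is unstable. The proofs use the fact that $J$ is the derivative of one time-invariant map. The same example shows that the entrainment theorem in the appendix of \cite{Coogan16} has no pointwise version.

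The loss from $c$ to $\lambda^*$ is a large-signal effect. Near the equilibrium the linearization gives every rate below $c$. Theorem \ref{thm:orthant} says that reaching a fixed neighborhood of the equilibrium from distance $R$ takes time at most $(\log R)/\lambda^*+O(1)$. The slow systems \eqref{eq:slow} force the state to follow a zigzag on which, at each moment, only one component or weighted average needs to decay at rate $c$.

Condition \eqref{eq:barrier} links Theorem \ref{thm:cone} to convex optimization. Let $F$ be a logarithmically homogeneous self-concordant barrier for $K$ with parameter $\vartheta$. The standard properties of such barriers \cite[Ch.~2]{NN} give
\begin{align*}
|k|_x\le\big(D^2F(x)[k,k]\big)^{1/2}\le-DF(x)k\quad\forall k\in K.
\end{align*}
So $B=-F$ satisfies \eqref{eq:barrier}, and $\nu(K)\le\vartheta$. The loss is thus governed by the geometry of the order rather than by the number of states. For Lorentz cones every rate below $c/2$ is guaranteed in every dimension.

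The proof of Theorem \ref{thm:converse} borrows three ideas. Building a max-separable function from one decreasing trajectory is due to \cite{Dirr}. Sums of steeply rescaled components are used for sum-type Lyapunov functions in small-gain theory \cite{Ito}. Changing coordinates so that a norm of the state becomes a Lyapunov function goes back to \cite{GSW}, where the change is not componentwise. What is added here is the global control of the rate and the treatment of the flow. The existence of sum-separable functions on compact invariant domains is raised as a question in \cite{Coogan19}. Theorem \ref{thm:converse} answers its global counterpart under exponential stability and a Jacobian bound. It does not cover equilibria that are only asymptotically stable.

\section{Conclusions}
\label{sec:conclusions}
For autonomous monotone systems on $\R^n$ with bounded Jacobian, we have found the exact cost of checking contraction one state at a time. The rate is divided by $n\chi/(n-1+\chi)$ for orthant weights in $[1,\chi]$, and by $\nu(K)$ under a spectral bound on a general cone. For the orthant order, state and flow separable Lyapunov functions certify every smaller rate after a componentwise change of coordinates. We have not decided whether the endpoint $c/\nu(K)$ in Theorem \ref{thm:cone} is always a decay rate, and we have not treated unbounded Jacobians or smaller state spaces.

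\appendix
\section{Proof of Theorem \ref{thm:converse}}
We prove Theorem \ref{thm:converse} in three steps. Take $x^*=0$ and fix $\lambda<\lambda'<\lambda_1<\lambda_2<\lambda_0$. Let $L$ bound $\|J\|_\infty$. The letter $C$ denotes constants that do not depend on the state, the time, or $p$.

\emph{Step 1: A curve with uniform bounds.} We construct a $C^2$ curve $\rho$ on $(0,\infty)$ with $\rho(0^+)=0$, and constants $0<a\le b$, such that
\begin{align}
\label{eq:rho1}
&a\le\rho_i'(r)\le b,\qquad r|\rho_i''(r)|\le b,\\
\label{eq:rho2}
&f(\rho(r))\le-\lambda_1r\rho'(r).
\end{align}

The field $f_\delta(x)=f(x)+\delta(\one^Tx)\one$, $\delta>0$, is monotone with bounded Jacobian. Choose $T$ with $|\phi(T,x)|\le\frac12e^{-\lambda_2T}|x|$ for all $x$. By Gr\"onwall's inequality, the time-$T$ maps of $f$ and $f_\delta$ differ by at most $C\delta|x|$ for $\delta\le1$. We may thus fix $\delta$ so that $f_\delta$ has decay rate $\lambda_2$.

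For $R>1$, the simplex $\{x\ge0:\one^Tx=R\}$ is forward invariant for the field $f_\delta(x)-R^{-1}(\one^Tf_\delta(x))x$. By Brouwer's theorem it contains a point $x_R$ with $f_\delta(x_R)=\kappa x_R$ for some real $\kappa$. If $\kappa\ge0$, the $f_\delta$-trajectory from $x_R$ would be nondecreasing and could not tend to $0$. So $\kappa<0$, and this trajectory is nonnegative and nonincreasing. It reaches the unit simplex at a time that tends to infinity with $R$, because $f_\delta$ is Lipschitz. Let $\sigma$ be the $f_\delta$-trajectory through a limit point of these crossing points. Then $\sigma\ge0$ and $\dot\sigma\le0$ on all of $\R$.

Put $S=\one^T\sigma>0$ and
\begin{align*}
r(t)=\int_0^\infty e^{\lambda_1\tau}S(t+\tau)\,d\tau .
\end{align*}
Since $e^{-C\tau}S(t)\le S(t+\tau)\le Ce^{-\lambda_2\tau}S(t)$, we have $r\asymp S$. Also $\dot r=-\lambda_1r-S$. Thus $r$ is a decreasing $C^2$ diffeomorphism from $\R$ onto $(0,\infty)$ with $-\dot r\asymp r$. Each of $|\dot\sigma|$, $|\ddot\sigma|$ and $|\ddot r|$ is at most $Cr$.

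Define $\rho(r(t))=\sigma(t)+\epsilon r(t)\one$. Then $\rho'=\dot\sigma/\dot r+\epsilon\one$ and $\rho''=(\ddot\sigma\dot r-\dot\sigma\ddot r)/\dot r^3$, which gives \eqref{eq:rho1}. Moreover,
\begin{align*}
f(\rho)\le f(\sigma)+L\epsilon r\one=\dot r\rho'+(L\epsilon r-\epsilon\dot r-\delta S)\one .
\end{align*}
For small $\epsilon>0$ the last term is nonpositive, and \eqref{eq:rho2} follows from $\dot r\le-\lambda_1r$.

\emph{Step 2: Leading components.} Let $\tilde\rho$ be the curve obtained in the same way from $-f(-x)$, and choose $a,b$ to serve both curves. Define $V_i:\R\to[0,\infty)$ by $V_i(0)=0$ and
\begin{align*}
V_i(\rho_i(r))=V_i(-\tilde\rho_i(r))=r.
\end{align*}
Away from $0$, the function $V_i$ is $C^2$ with $1/b\le|V_i'|\le1/a$ and $V_i|V_i''|\le C$.

Fix $x\ne0$ and now write $r=\max_jV_j(x_j)\asymp|x|$. Dots denote derivatives along \eqref{eq:sys}. For $x_i\ne0$ we have $\dot V_i=V_i'f_i$ and $\ddot V_i=V_i''f_i^2+V_i'(Jf)_i$, so
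\begin{align}
\label{eq:crude}
|\dot V_i|\le Cr,\qquad|\ddot V_i|\le Cr^2/V_i .
\end{align}

For $\theta\in(0,1)$, call the index $i$ \emph{leading} if $r_i:=V_i(x_i)\ge\theta r$. Suppose that $i$ is leading and $x_i>0$. Then $x_i=\rho_i(r_i)$ and
\begin{align*}
x\le\rho(r)\le\rho(r_i)+b(r-r_i)\one .
\end{align*}
Since $J$ is Metzler, $f_i(x)\le f_i(\rho(r_i))+Lb(r-r_i)$. Dividing by $\rho_i'(r_i)$ and using \eqref{eq:rho2} gives
\begin{align*}
\dot V_i\le-\lambda_1r_i+(Lb/a)(\theta^{-1}-1)r_i .
\end{align*}
The case $x_i<0$ is symmetric. Fix $\theta$ so close to $1$ that
\begin{align}
\label{eq:lead}
\dot V_i\le-\lambda'V_i\quad\text{for every leading }i.
\end{align}

\emph{Step 3: The four functions.} For $p>2$ put $h_i(x_i)=\operatorname{sgn}(x_i)V_i(x_i)^p$. This is an increasing $C^2$ bijection whose first two derivatives vanish at $0$. Let $(u_i)$ be either of the two families
\begin{align*}
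u_i=|z_i|=V_i^p,\qquad u_i=|\dot z_i|/p=V_i^{p-1}|\dot V_i| .
\end{align*}
Each $u_i$ is locally Lipschitz in time, and the estimates below hold for almost every time.

For a leading index, \eqref{eq:crude} and \eqref{eq:lead} give $|\ddot V_i/\dot V_i|\le C$. Hence, for either family,
\begin{align}
\label{eq:u1}
\dot u_i\le-(p\lambda'-C)u_i .
\end{align}
For any other index $V_i<\theta r$, and \eqref{eq:crude} gives
\begin{align}
\label{eq:u2}
u_i\le C\theta^pr^p,\qquad|\dot u_i|\le Cp\,\theta^pr^p .
\end{align}
This also holds if $x_i=0$, where $u_i$ and $\dot u_i$ vanish. An index with $V_i=r$ is leading and has $u_i\ge\min\{1,\lambda'\}r^p$, while every index has $u_i\le Cr^p$. Thus $\sum_iu_i\asymp\max_iu_i\asymp r^p$.

For large $p$, the maximum is attained only at leading indices, by \eqref{eq:u2}. So \eqref{eq:u1} gives $\dot U\le-p\lambda U$ for $U=\max_iu_i$. For $U=\sum_iu_i$ and large $p$, \eqref{eq:u1} and \eqref{eq:u2} give
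\begin{align*}
\frac{\dot U+p\lambda U}{r^p}\le-\big(p(\lambda'-\lambda)-C\big)\min\{1,\lambda'\}+Cp\,\theta^p<0 .
\end{align*}
Integrating these differential inequalities proves the theorem. \hfill$\square$

\end{document}
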